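# Deterministic Sampling for Compact Covering Programs in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Sample-Augment algorithms, and sampling methods for two-stage stochastic optimization with independent decisions, draw clients independently and solve a covering problem on the sample. We show that if the linear programming relaxation of the covering problem has a formulation of size $N$, then every $O(\varepsilon^{-2}\log^3(N/\varepsilon))$-wise independent distribution preserves its expected optimum within a factor $1+\varepsilon$. The costs and sampling probabilities are arbitrary. This gives a deterministic quasi-polynomial time approximation scheme for two-stage stochastic covering linear programs with independent decisions and a polynomial-size formulation. In the same time, we derandomize every Sample-Augment algorithm that rounds such a relaxation, losing only a factor $1+\varepsilon$ in its LP-based guarantee, provided the augmentation cost depends only on the sample and has computable expectations. We also show that oracle access cannot replace the formulation. Given only separation oracles in dimension $m$, a deterministic estimate of the expected optimum that uses quasi-polynomially many calls loses a factor $\Omega(\log m/\log\log m)$. Given only black-box access to an algorithm with strict cost shares, a deterministic rent-or-buy algorithm that makes $t$ calls on $n$ clients loses a factor $\Omega(\sqrt n/\log t)$.

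**Keywords** Approximation algorithms · Derandomization · Stochastic optimization · Network design · Bounded independence

## 1 Introduction

Many algorithms for network design and stochastic optimization use randomness in only one step. They mark each client independently with a prescribed probability, and then solve a covering problem on the set $D$ of marked clients. A Sample-Augment algorithm [10] buys the solution for $D$ and extends it to the other clients. The sample average method [6] draws many such sets and treats them as the scenarios of a stochastic program. We study when this step can be made deterministic, without using the structure of any particular problem.

Consider for example the two-stage Steiner forest problem with independent decisions. Each of $n$ terminal pairs will become active with a known probability. We may buy edges now, or at a higher price once the active pairs are known. Even to evaluate a first stage decision in the linear programming (LP) relaxation, we need the expected optimum of an LP over $2^n$ scenarios. Sampling estimates this expectation easily, but it is not clear how a deterministic algorithm should do so.

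Van Zuylen [22] gave a general way around this difficulty for Sample-Augment algorithms. Her framework uses a feasible LP solution of the affine form $b+\sum_{j\in D}r(j)$, whose expected cost is easy to compute. That expectation depends only on the marginal probabilities, so it also pays for the worst possible correlation among the clients. She asked whether the approach extends to two-stage problems with independent decisions in general, and to algorithms whose augmentation cost depends on the solution of the subproblem.

We will see that what is possible depends on how the subproblem is given. If its LP can be written down, then the loss can be made arbitrarily small in quasi-polynomial time. If the LP is only available through separation oracles, then affine solutions are essentially optimal. If only an approximation algorithm with strict cost shares is available, then no general derandomization exists.

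### 1.1 Related Work

Gupta, Kumar, Pál and Roughgarden [10] analyze Sample-Augment algorithms using strict cost shares, and ask whether they can be derandomized. Gupta, Pál, Ravi and Sinha [11] use strict cost shares in the Boosted Sampling algorithm for stochastic problems. Limited independence was used for single source rent-or-buy by Gupta, Srinivasan and Tardos [12]. The framework of [22] covers several further problems, and Blauth, Neuwohner, Puhlmann and Vygen [4] improve its guarantee for the a priori traveling salesman problem. The loss incurred by ignoring independence is the correlation gap of Agrawal, Ding, Saberi and Ye [1].

Shmoys and Swamy [19] and Charikar, Chekuri and Pál [6] give randomized approximation schemes for broad classes of two-stage programs. Solving two-stage LPs with independent data exactly is #P-hard [7]. Halman and Nannicini [13] give a deterministic scheme when the stages are linked by a single variable. We know of no earlier deterministic scheme for covering programs in general.

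Bazzi [3] showed that polylogarithmic independence fools DNF formulas. O'Donnell, Servedio and Tan [18] construct pseudorandom generators for polytopes with few facets. Their result does not apply here, because the optimum of a small LP can have exponentially many linear pieces.

Our proof uses the factorization of slacks from Yannakakis's work on extended formulations [23]. Replacing the factors by simpler nonnegative functions is the strategy of Chan, Lee, Raghavendra and Steurer [5] and of Lee, Raghavendra and Steurer [16]. Closest to Sect. 2 is a recent preprint [24], which derives exponential lower bounds for linear and semidefinite formulations from bounded independence. We claim no priority for the connection between bounded independence and formulation size. We have not compared the proofs in detail, and the techniques may overlap. Our applications require a comparison of expectations in both directions, with loss $1+\varepsilon$, polylogarithmic independence and arbitrary probabilities.

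### 1.2 Our Results

Our main result is Theorem 1: a covering LP of size $N$ has the same expected optimum, up to a factor $1+\varepsilon$, under all $O(\varepsilon^{-2}\log^3(N/\varepsilon))$-wise independent distributions with given marginals. Hence one quasi-polynomial list of samples serves all such programs simultaneously. Logarithmic independence is necessary.

The proof moves an optimal solution from one distribution to the other by adding noise and discarding the terms of high degree. This operation is linear, so it preserves linear equations, and it also preserves expected costs. The difficulty is to preserve inequalities. We show that after a little noise, every nonnegative function is very close to a nonnegative polynomial of low degree.

We give two applications. First, for compact relaxations, the framework of [22] no longer needs affine solutions. Second, two-stage covering LPs with independent decisions reduce to an explicit list of scenarios. Both algorithms take quasi-polynomial time for fixed $\varepsilon$, so they do not improve any polynomial-time approximation ratio.

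Table 1 summarizes the results. The first two rows concern estimating the expected LP optimum, and the second assumes at most $m$ clients. The last row concerns the rent-or-buy problem, given an $\alpha$-approximation algorithm with $\beta$-strict cost shares.

**Table 1** Guarantees under three kinds of access to the subproblem

| Access | Randomized | Deterministic (this paper) |
|---|---|---|
| Covering LP of polynomial size | $1+\varepsilon$ | $1+\varepsilon$ in quasi-polynomial time |
| Separation oracles in dimension $m$ | $1+\varepsilon$ | $\Theta(\log m/\log\log m)$ in quasi-polynomial time |
| Black box with strict cost shares | $\alpha+\beta$ [10] | $\Omega(\sqrt n/\log t)$ with $t$ calls, for $\alpha=7$, $\beta=3$ |

We prove the main theorem in Sect. 2 and give the algorithms in Sect. 3. Section 4 contains the lower bounds, and Sect. 5 lists some open questions.

## 2 General Framework

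Let $\mathcal D=\{1,\dots,n\}$ be the set of clients. We identify a set $D\subseteq\mathcal D$ with its indicator vector $z\in\{0,1\}^n$, and write $\mathbb D$ for a random set. Under the distribution $P$, client $j$ is included independently with probability $p_j$. A distribution $Q$ is *$k$-wise independent* if it agrees with $P$ on every set of at most $k$ coordinates.

A *covering program* consists of a cost vector $c\in\mathbb R^m_+$ and, for each client $j$, a nonempty polyhedron

$$K_j=\{x\in\mathbb R_+^m: A_jx+B_ju\ge b_j\text{ for some }u\},$$

where $A_j$ is nonnegative and $B_j,b_j$ are arbitrary. Its value on $D$ is

$$LP(D)=\min\{c\cdot x:\ x\ge0,\ x\in K_j\text{ for all }j\in D\}.$$

Its *size* $N$ is $m+n$ plus the total number of rows of the matrices $A_j$. We call the program *compact* if $N$ is polynomial in the size of the underlying instance.

The auxiliary variables allow us to express cut constraints by flows. Thus the standard relaxations of Steiner forest, survivable network design, facility location and set cover are compact covering programs. So are the subproblem LPs in [22], once one terminal is fixed as the root.

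**Theorem 1** *There is an absolute constant $C$ with the following property. Consider a covering program of size $N$, any probabilities $p$, and $0<\varepsilon\le\frac12$. If $Q$ is $k$-wise independent with $k\ge C\varepsilon^{-2}\log^3(N/\varepsilon)$, then*

$$\frac1{1+\varepsilon}\,\mathbb E_P[LP(\mathbb D)]\le\mathbb E_Q[LP(\mathbb D)]\le(1+\varepsilon)\,\mathbb E_P[LP(\mathbb D)].$$

We derive this from a statement about arbitrary linear programs. For $z\in\{0,1\}^n$, let $z^\varepsilon=e^{-\varepsilon}z+(1-e^{-\varepsilon})p$. In this section, $(\mu,\nu)$ denotes either $(P,Q)$ or $(Q,P)$.

**Theorem 2** *Let $0<p_j<1$ for all $j$, and let $0<\varepsilon,\delta\le\frac12$. Suppose that*

$$f(z)=\min\{c\cdot x: Ax\ge b+Bz\}$$

*is defined by $N$ inequalities, is finite on $[0,1]^n$, and satisfies $|f(z)-f(z')|\le L\|z-z'\|_\infty$ there. If $Q$ is $k$-wise independent with $k\ge C'\varepsilon^{-2}\log^3(N/\delta)$, where $C'$ is an absolute constant, then*

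$$\mathbb E_\nu[f(z^\varepsilon)]\le\mathbb E_\mu[f(z)]+\delta L.$$

We need some standard notation [17], for which we assume $0<p_j<1$. The functions

$$\chi_S(z)=\prod_{j\in S}\frac{z_j-p_j}{\sqrt{p_j(1-p_j)}}$$

form an orthonormal basis under $P$. A function on $\{0,1\}^n$ has degree at most $d$ if it is spanned by the $\chi_S$ with $|S|\le d$. Norms of functions are taken under $P$.

The noise operator is defined by $T_t\chi_S=e^{-t|S|}\chi_S$. For $t\ge0$, $T_tg(z)$ is the expectation of $g$ after each coordinate of $z$ is independently redrawn with probability $1-e^{-t}$. Hence $T_t$ preserves nonnegativity and expectations under $P$, and increases neither degrees nor norms.

The following lemma is the main ingredient. We postpone its proof to Sect. 2.1.

**Lemma 3** *For $0<\varepsilon,\eta\le\frac12$ there is an integer $d=O(\varepsilon^{-2}\log^3(1/\eta))$, $d\ge1$, such that for every $g\ge0$ there is a function $s\ge0$ of degree at most $d$ with*

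$$\|T_\varepsilon g-s\|_2\le\eta\|g\|_2.$$

With $d$ as in the lemma, define the linear operator

$$R_\mu g=\sum_{|S|\le d}e^{-\varepsilon|S|}\,\mathbb E_\mu[g\chi_S]\,\chi_S .$$

**Lemma 4** *If $Q$ is $2d$-wise independent, then*

(i) *$\mathbb E_\nu[R_\mu g]=\mathbb E_\mu[g]$ for every $g$;*

(ii) *$(R_\mu a)(z)=a(z^\varepsilon)$ for every affine function $a$;*

(iii) *$\mathbb E_\nu[g'\,R_\mu g]\ge-\eta$ for all $g,g':\{0,1\}^n\to[0,1]$.*

*Proof* The $\chi_S$ with $|S|\le d$ are orthonormal under both distributions, which gives (i) and (ii). The expectation in (iii) equals

$$\sum_{|S|\le d}e^{-\varepsilon|S|}\,\mathbb E_\mu[g\chi_S]\,\mathbb E_\nu[g'\chi_S],$$

so by symmetry we may take $\mu=P$ and $\nu=Q$.

Let $s$ be given by Lemma 3. Since $R_Pg$ is the orthogonal projection of $T_\varepsilon g$ onto the functions of degree at most $d$, we have $\|R_Pg-s\|_2\le\eta$. The function $(R_Pg-s)^2$ has degree at most $2d$, and hence has the same expectation under $Q$ as under $P$. Therefore

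$$\mathbb E_Q[g'R_Pg]\ge\mathbb E_Q[g's]-\mathbb E_Q|R_Pg-s|\ge-\eta.\qquad\square$$

*Proof of Theorem 2* Let $\eta=\delta/(2N)$, and choose $C'$ so that $k\ge2d$. For $z\in\{0,1\}^n$, let $x(z)$ be an optimal solution at $z$, and let $v(z)=Ax(z)-b-Bz\ge0$ be its vector of slacks. Let $y(z)$ be an optimal dual solution at the point $z^\varepsilon$. Thus $y(z)\ge0$, $A^Ty(z)=c$ and $y(z)\cdot(b+Bz^\varepsilon)=f(z^\varepsilon)$. For all $z,z'\in\{0,1\}^n$,

$$\sum_{i=1}^Ny_i(z)v_i(z')=f(z')-y(z)\cdot(b+Bz').\tag{1}$$

The vector $B^Ty(z)$ is a subgradient of $f$ at $z^\varepsilon$, which is an interior point of the cube. So $\|B^Ty(z)\|_1\le L$. The right-hand side of (1) equals

$$f(z')-f(z^\varepsilon)-(B^Ty(z))\cdot(z'-z^\varepsilon),$$

and is therefore at most $2L$. Every term on the left is nonnegative, and $z,z'$ are arbitrary. Hence

$$\Big(\max_zy_i(z)\Big)\Big(\max_{z'}v_i(z')\Big)\le2L\quad\text{for every }i.\tag{2}$$

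Now fix $z$, apply $R_\mu$ to both sides of (1) as functions of $z'$, and evaluate at $z'=z$. By Lemma 4(ii),

$$\sum_iy_i(z)(R_\mu v_i)(z)=(R_\mu f)(z)-f(z^\varepsilon).$$

Take expectations under $\nu$. By Lemma 4(iii) and (2), the left-hand side is at least $-2NL\eta=-\delta L$. By Lemma 4(i), the right-hand side is $\mathbb E_\mu[f(z)]-\mathbb E_\nu[f(z^\varepsilon)]$. □

To obtain a multiplicative guarantee without assumptions on the data, we treat the clients with very small probability separately.

*Proof of Theorem 1* For $z\in\mathbb R^n_+$, let

$$f(z)=\min\{c\cdot x:\ x\ge0,\ A_jx+B_ju_j\ge z_jb_j\text{ for all }j\}.$$

The $j$-th system says that $x\in z_jK_j$ if $z_j>0$, and places no restriction on $x$ if $z_j=0$. Thus $f$ agrees with $LP$ on $\{0,1\}^n$. It is positively homogeneous and subadditive, and it is monotone because each $K_j$ is closed upward.

Let $f_j=LP(\{j\})$ and $F_\mu=\mathbb E_\mu[LP(\mathbb D)]$, so that $p_jf_j\le F_\mu$. Put $\gamma=\varepsilon/6$ and

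$$\mathcal R=\{j:p_j<\gamma/n^2\},\qquad G_\mu=\mathbb E_\mu[LP(\mathbb D\setminus\mathcal R)],\qquad\rho=\sum_{j\in\mathcal R}p_jf_j.$$

We claim that for both distributions

$$F_\mu\le G_\mu+\rho\le(1+\gamma)F_\mu.\tag{3}$$

The first inequality follows from subadditivity. For the second, note that

$$LP(D\setminus\mathcal R)+\sum_{j\in D\cap\mathcal R}f_j\le LP(D)+\sum_{j\in D\cap\mathcal R}\ \sum_{i\in D\setminus\{j\}}f_i.$$

This is clear if $D\cap\mathcal R$ is empty. Otherwise, pick one $j$ in this set, bound $f_j$ by $LP(D)$, and bound the remaining terms by $\sum_{i\in D\setminus\{j\}}f_i$. By pairwise independence, the double sum has expectation at most $\sum_{j\in\mathcal R}p_j\cdot nF_\mu\le\gamma F_\mu$. This proves (3).

Fix $z_j=0$ for $j\in\mathcal R$, and $z_j=1$ whenever $p_j=1$. As a function of the other coordinates, $f$ has Lipschitz constant at most

$$L=\sum_{j\notin\mathcal R}f_j\le n^3F_\mu/\gamma.$$

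Also $f(z^\gamma)\ge e^{-\gamma}f(z)$, by monotonicity and homogeneity. Theorem 2, with noise $\gamma$ and $\delta=\gamma^2/n^3$, now gives $e^{-\gamma}G_\nu\le G_\mu+\gamma F_\mu$. Combining this with (3), we get

$$F_\nu\le e^\gamma(1+2\gamma)F_\mu\le e^{\varepsilon/2}F_\mu\le(1+\varepsilon)F_\mu.\qquad\square$$

### 2.1 Proof of Lemma 3

We apply the noise in small steps. In each step we split off the square of a smoothed function. The first lemma shows that the remainder shrinks by a constant factor, no matter how small the step is.

**Lemma 5** *Let $g\ge0$, $t\ge0$ and $g'=T_tg-(T_t\sqrt g)^2$. Then $g'\ge0$ and $\|g'\|_2\le\frac12\|g\|_2$.*

*Proof* Fix $z$, and let $m_i=T_t(g^{i/2})(z)$. These are the moments of a nonnegative random variable, and $g'(z)=m_2-m_1^2\ge0$ is its variance.

If $m_4>0$, let $a=m_2^2/m_4\le1$. Hölder's inequality gives $m_2^3\le m_1^2m_4$, that is, $m_1^2\ge am_2$. Hence

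$$g'(z)^2\le(1-a)^2m_2^2=a(1-a)^2m_4\le\tfrac14T_t(g^2)(z).$$

The resulting bound also holds if $m_4=0$. Take expectations under $P$. □

Next we replace each smoothed function by a polynomial. Since we will square it, we need the error to be small in the $4$-norm. The duality argument below follows the proof of heat smoothing on the uniform cube by Eskenazis and Ivanisvili [9].

**Lemma 6** *For every real function $h$, every $0<t\le1$ and every integer $\ell\ge1$, there is a real function $q$ of degree less than $\ell$ with*

$$\|T_th-q\|_4\le e^{-\ell t^2/9}\|h\|_4.$$

*Proof* We first show that for complex $\tau$, the operator $T_\tau$ does not increase the $4$-norm if either (a) $|\arg\tau|\le\pi/4$, or (b) $|e^{-\tau}|\le1/3$.

Case (a) is Stein's theorem on symmetric Markov semigroups [21, Chap. III]. It follows by interpolating between the $\infty$-norm for $\tau>0$ and the $2$-norm for $\operatorname{Re}\tau\ge0$.

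Case (b) is a complex version of a standard estimate [17, Chap. 10]. The operator $T_\tau$ is a product of operators that each act on one coordinate. It therefore suffices to show that $\mathbb E|a+wX|^4\le\mathbb E|a+X|^4$ for a constant $a$, a complex random variable $X$ with mean zero, and $|w|\le1/3$. This is clear for $a=0$, so by scaling let $a=1$. We have

$$|1+X|^4=1+4\operatorname{Re}X+\phi(X),\qquad\phi(X)=2|X|^2+(2\operatorname{Re}X+|X|^2)^2.$$

With $y=\max\{|X|-2,0\}$,

$$\phi(wX)\le|X|^2\Big(\frac29+\frac{(8+y)^2}{81}\Big)\le|X|^2(2+y^2)\le\phi(X).$$

Taking expectations proves (b).

Now let $\|h\|_4=1$. By duality, the distance from $T_th$ to the functions of degree less than $\ell$ equals $\mathbb E_P[\psi\,T_th]$, for some $\psi$ that is orthogonal to these functions and has $\|\psi\|_{4/3}\le1$. Write $\mathbb E_P[\psi\,T_\tau h]=F(e^{-\tau})$. Then $F(w)$ is a polynomial divisible by $w^\ell$. By (b) and the maximum principle,

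$$|F(w)|\le(3|w|)^\ell\quad\text{for }|w|\le1/3.$$

Consider $G(\tau)=F(e^{-\tau})e^{\ell\tau^2/9}$ on the sector $|\tau|\le3$, $|\arg\tau|\le\pi/4$. On the two straight sides $\tau^2$ is imaginary, so $|G|\le1$ by (a). On the arc we have $\operatorname{Re}\tau\ge3/\sqrt2>1+\ln3$, so $|F(e^{-\tau})|\le e^{-\ell}$, and again $|G|\le1$. The maximum principle gives $|G(t)|\le1$, which is the required bound. □

*Proof of Lemma 3* Assume that $\|g\|_2=1$. Let $r=\lceil\log_2(2/\eta)\rceil$ and $t=\varepsilon/r$. Define

$$g_0=g,\qquad h_i=\sqrt{g_i},\qquad g_{i+1}=T_tg_i-(T_th_i)^2.$$

By Lemma 5, $g_i\ge0$ and $\|h_i\|_4^2=\|g_i\|_2\le2^{-i}$. Expanding the recursion gives

$$T_\varepsilon g=g_r+\sum_{i=0}^{r-1}T_{(r-1-i)t}\big[(T_th_i)^2\big].$$

Let $\ell=\lceil9t^{-2}\ln(12/\eta)\rceil$. By Lemma 6 there are functions $q_i$ of degree less than $\ell$ with $\|T_th_i-q_i\|_4\le\frac\eta{12}\|h_i\|_4$. Then

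$$\|(T_th_i)^2-q_i^2\|_2\le\|T_th_i-q_i\|_4\,\|T_th_i+q_i\|_4\le\frac\eta4\,2^{-i}.$$

The function $s=\sum_{i=0}^{r-1}T_{(r-1-i)t}[q_i^2]$ is nonnegative and has degree at most $d=2\ell=O(\varepsilon^{-2}\log^3(1/\eta))$. Finally, $\|T_\varepsilon g-s\|_2\le2^{-r}+\eta/2\le\eta$. □

## 3 Derandomization of Sampling Algorithms

In this section the data are rational, and the covering program is given explicitly. We let

$$\mathcal T=\exp\big(O(\varepsilon^{-2}\log^4(N/\varepsilon))\big)\cdot\mathrm{poly}(\text{input length}).$$

We use the construction of small sample spaces by Koller and Megiddo [15], with one additional constraint. We say that a function $\Phi(D)$ has *computable expectations* if we can compute its expectation exactly in polynomial time, after fixing any subset of the probabilities $p_j$ to $0$ or $1$.

**Lemma 7** *Let $\Phi$ have computable expectations. In time $(n+1)^{O(k)}\cdot\mathrm{poly}(\text{input length})$ we can construct a $k$-wise independent distribution $Q$ with $\mathbb E_Q[\Phi]=\mathbb E_P[\Phi]$, supported on at most $1+\sum_{i\le k}\binom ni$ sets.*

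*Proof* For $i=0,\dots,n$, we construct a distribution on $\{0,1\}^i$ that satisfies two kinds of linear equations. For each $S\subseteq\{1,\dots,i\}$ with $|S|\le k$, the probability that $z_j=1$ for all $j\in S$ is $\prod_{j\in S}p_j$. In addition, the expectation of $\mathbb E_P[\Phi\mid z_1,\dots,z_i]$ is $\mathbb E_P[\Phi]$.

Appending an independent coordinate to a solution for $i$ gives a solution for $i+1$ on at most twice as many points. We replace it by a basic feasible solution on those points. Its support is no larger than the number of equations. The coefficients of the system do not involve the weights computed in earlier steps, so the encoding lengths stay within the stated bound. □

### 3.1 Sample-Augment Algorithms

Let $C_{sub}(D)$ and $C_{aug}(D)$ denote the costs that a Sample-Augment algorithm incurs for the subproblem and the augmentation on the sample $D$. We assume that these two steps are deterministic and take polynomial time. Our deterministic version of the algorithm is given in Fig. 1.

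> **Deterministic-Sample-Augment**$(p,\varepsilon)$
>
> 1. (*Listing Step*) Apply Lemma 7 with $\Phi=C_{aug}$ and $k$ as in Theorem 1.
> 2. (*Selection Step*) Among the sets in the support of $Q$, choose $D$ to minimize $C_{sub}(D)+C_{aug}(D)$.
> 3. Solve the subproblem on $D$, augment the solution, and return the result.

**Fig. 1** Deterministic Sample-Augment algorithm

**Theorem 8** *Suppose that*

(i) *$C_{aug}$ depends only on the sample and has computable expectations, and*

(ii) *$C_{sub}(D)\le\alpha LP(D)$ for all $D$, for a covering program of size $N$.*

*Then the algorithm in Fig. 1 runs in time $\mathcal T$ and returns a solution of cost at most*

$$(1+\varepsilon)\,\alpha\,\mathbb E_P[LP(\mathbb D)]+\mathbb E_P[C_{aug}(\mathbb D)].$$

*Proof* The cost of the best set in the support is at most $\alpha\mathbb E_Q[LP(\mathbb D)]+\mathbb E_Q[C_{aug}(\mathbb D)]$. Apply Theorem 1 to the first term and Lemma 7 to the second. □

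These two conditions correspond to the first two conditions of Theorem 1 in [22]. We do not need an LP relaxation of the original problem, and we can use the bounds from the randomized analysis directly.

For example, in the rooted two-stage Steiner tree problem with independent decisions, the optimal tree on the sample has expected cost at most $OPT$. The expected augmentation cost is at most $2OPT$, and $\alpha=2$ [22, Sect. 3.2]. Theorem 8 thus gives a deterministic ratio of $4+\varepsilon$ in quasi-polynomial time, where [22] obtains $8$ in polynomial time.

For the a priori traveling salesman problem with a terminal that is always active, the same two bounds hold [20], and $\alpha=1.5$. We obtain $3.5+\varepsilon$ in quasi-polynomial time, compared with the deterministic polynomial-time ratio of $5.9$ in [4].

### 3.2 Two-Stage Stochastic Covering with Independent Decisions

We are given a covering program, first stage costs $c^0\ge0$, and an explicit nonempty polyhedron $X\subseteq\mathbb R^m_+$ of first stage decisions. After we choose $x\in X$, the set $D$ of active clients is drawn from $P$, and we pay

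$$LP_x(D)=\min\{c\cdot x':\ x'\ge0,\ x+x'\in K_j\text{ for all }j\in D\}.$$

The goal is to minimize $H_P(x)=c^0\cdot x+\mathbb E_P[LP_x(\mathbb D)]$. We make no assumption on the ratio between the costs in the two stages. We define $H_Q$ in the same way.

**Theorem 9** *In deterministic time $\mathcal T$ we can construct an explicit distribution $Q$ such that $H_Q(x)$ and $H_P(x)$ are within a factor $1+\varepsilon$ of each other for every $x\ge0$. Within the same time bound we can find $x\in X$ with $H_P(x)\le(1+\varepsilon)\min_XH_P$.*

*Proof* For fixed $x$, the function $LP_x$ is the value of the covering program in which $b_j$ is replaced by $b_j-A_jx$. This program has size $N$. Hence Theorem 1 applies to it, with the distribution $Q$ from Lemma 7 for $\Phi=0$, and $Q$ does not depend on $x$.

Minimizing $H_Q$ over $X$ is an LP with one copy of the second stage variables for each set in the support. Its optimal solution is a $(1+\varepsilon)^2$-approximation for $H_P$. Replace $\varepsilon$ by $\varepsilon/3$. □

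The solution can be combined with deterministic rounding procedures. For instance, Shmoys and Swamy [19] cover in the first stage those elements of a set cover instance that $x$ covers to an extent of at least $\frac12$. Thus a deterministic LP-based $\alpha$-approximation algorithm for a class of set cover problems gives a deterministic $(2\alpha+\varepsilon)$-approximation, in quasi-polynomial time, for the two-stage problem with independent decisions.

## 4 Limits of Deterministic Sampling

### 4.1 The Amount of Independence

We first show that Theorem 1 needs at least logarithmic independence.

**Theorem 10** *There are covering programs of arbitrarily large size $N$, and $\Omega(\log N)$-wise independent distributions $Q$, with $\mathbb E_P[LP(\mathbb D)]\ge(\frac76-o(1))\,\mathbb E_Q[LP(\mathbb D)]$.*

*Proof* Let $p_j=\frac12$ for $j=1,\dots,n$. By Lemma 7 there is an $\Omega(n)$-wise independent $Q$ supported on at most $e^{n/48}$ sets. Let $\mathcal S$ consist of the sets in its support that have at least $n/3$ elements.

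There are $n$ variables of unit cost, and client $j$ requires $x_j\ge1$. One further client is always active, and requires $x$ to dominate a convex combination of the indicator vectors of the sets in $\mathcal S$. Then $N=e^{O(n)}$, and the value on $D\subseteq\{1,\dots,n\}$ is

$$|D|+\min_{S\in\mathcal S}|S\setminus D|.$$

Under $Q$, Chebyshev's inequality gives $\mathbb D\in\mathcal S$ with probability at least $1-9/n$. So the expectation is at most $n/2+9$. Under $P$, each $S\in\mathcal S$ has $|S\setminus\mathbb D|\le n/12$ with probability at most $e^{-n/24}$, by Hoeffding's inequality. A union bound shows that the expectation is at least $n/2+(1-o(1))n/12$. □

### 4.2 Separation Oracles

Suppose now that each $K_j\subseteq\mathbb R^m_+$ is a nonempty, upward closed rational polyhedron, given by a separation oracle and a bound on the encoding length of its vertices. The ellipsoid method still computes $LP(D)$. By (3), sampling therefore estimates $F=\mathbb E_P[LP(\mathbb D)]$ within $1+\varepsilon$ in polynomial time, since $LP(D\setminus\mathcal R)\le n^3F/\gamma$.

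We say that an algorithm *estimates $F$ within $\kappa$* if its output lies in $[F,\kappa F]$. The best affine solution in the sense of [22] is given by the following LP, which can be solved in polynomial time:

$$\begin{aligned}
&\min&&c\cdot b+\sum_{j}p_j\,c\cdot r(j)\\
\text{(Affine-LP)}\quad&\text{s.t.}&&b+r(j)\in K_j\quad\forall j\in\mathcal D,\\
&&&b,\,r(j)\ge0\quad\forall j\in\mathcal D.
\end{aligned}$$

**Theorem 11**

(i) *The optimal value of Affine-LP estimates $F$ within $O(\Lambda/\ln\Lambda)$, where $\Lambda=\ln(2en^2m)$.*

(ii) *Suppose that a deterministic algorithm estimates $F$ within $\kappa$, using at most $t$ oracle calls, on all instances with $m$ variables and at most $m$ clients. Then $\kappa=\Omega(\log m/\log\log(tm))$.*

El Housni and Goyal [8] prove a bound of the same order as (i) for affine policies in robust covering. The adversary in (ii) keeps only the convex hull of the points it has been forced to accept, as in the lower bounds for volume computation [2].

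*Proof* (i) The vector $b+\sum_{j\in D}r(j)$ is feasible for $D$, so the value of Affine-LP is at least $F$.

For the upper bound, call $j$ rare if $p_j<1/(2n)$. For a rare client, let $r(j)$ be an optimal solution for $\{j\}$. With probability at least $p_j/2$, client $j$ is the only active rare client. Hence the rare clients contribute at most $2F$.

Let $x(D)$ be an optimal solution for the clients in $D$ that are not rare. Since $p_jLP(\{j\})\le F$, we have $c\cdot x(D)\le2n^2F$. Let $\bar x=\mathbb E_P[x(\mathbb D)]$ and $a=e\sqrt\Lambda$. We set $b=a\bar x$, and for clients that are not rare,

$$r(j)=\big(\mathbb E_P[x(\mathbb D)\mid j\in\mathbb D]-b\big)^+.$$

This is feasible, because $K_j$ is convex and closed upward.

Let $w_i=c_i\bar x_i$. If $w_i>0$, let $P_i$ be the distribution with density $x_i/\bar x_i$ relative to $P$, and let $q_{ij}=P_i[j\in\mathbb D]$. Then $p_jc_ir_i(j)=w_i(q_{ij}-ap_j)^+$. Coordinates with $w_i=0$ contribute nothing.

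The density is at most $2n^2F/w_i$. The relative entropy to a product distribution is at least the sum of the relative entropies of the marginals. The $j$-th of these is nonnegative, and is at least $q_{ij}\ln(q_{ij}/(ep_j))$. Therefore

$$\ln(a/e)\sum_{j:\,q_{ij}>ap_j}q_{ij}\le\ln(2n^2F/w_i).$$

Since $\sum_iw_i\le F$, we have $\sum_iw_i\ln(2n^2F/w_i)\le\Lambda F$. The objective value is thus at most $(2+e\sqrt\Lambda+2\Lambda/\ln\Lambda)F$.

(ii) Let $m$ be large, and let

$$s=\lceil\ln(tm)\rceil^3,\qquad d=\lfloor\ln m/\ln(2s^2)\rfloor.$$

We may assume that $d\ge1$, and we will show that $\kappa\ge d/32$.

There are $d$ groups of $2ds$ clients, and each client has probability $1/(4d)$. There is a variable of unit cost for each tuple that contains one client from each group. The numbers of tuples and of clients are both at most $m$, and any remaining variables are unused. A *box* is a set $Z$ that contains exactly $s$ clients from each group. Let $x(Z)$ be the uniform probability vector on the tuples inside $Z$.

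In the first instance, $K_j$ is the upward closure of the convex hull of the vectors $x(Z)$ with $j\in Z$. Except with probability $de^{-s/6}$, the set $\mathbb D$ lies in a box, and then $LP(\mathbb D)\le1$. Since always $LP(D)\le n$, we get $F\le2$.

Run the algorithm on this instance. By Carathéodory's theorem, each answer "$x\in K_j$" is certified by at most $m+1$ boxes. Let $\mathcal Z$ contain these boxes, and one box through each client, so that $|\mathcal Z|\le3tm$. The second instance is defined in the same way, using only the boxes in $\mathcal Z$. The positive answers remain correct, and the separating inequalities remain valid. So the algorithm gives the same output.

By Chernoff bounds, the following holds except with probability $de^{-s/16}+3tmd\,e^{-s/(12d)}\le\frac12$. Every group has at least $s/4$ active clients, and every box in $\mathcal Z$ has at most $s/(2d)$ active clients in each group.

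Suppose this holds, and let $j$ be active. For $Z\in\mathcal Z$ with $j\in Z$, the vector $x(Z)$ has mass $1/s$ on the tuples that contain $j$. At least half of this mass is on tuples whose only active client is $j$. Hence every point of the new $K_j$ has mass at least $1/(2s)$ on such tuples. These sets of tuples are disjoint for different $j$, so $LP(\mathbb D)\ge d/8$. The second instance therefore has $F\ge d/16$. □

### 4.3 Strict Cost Shares

Finally, we consider the assumptions used in the general analysis of Sample-Augment [10]. Let $opt(D)$ be the minimum cost of a solution that serves $D$. We are given an $\alpha$-approximation algorithm $\mathcal A$, and a procedure that extends a solution to one more client at minimum cost. We are also given *$\beta$-strict cost shares* $\xi(D,j)\ge0$. This means that $\sum_{j\in D}\xi(D,j)\le opt(D)$, and that extending $\mathcal A(D\setminus\{j\})$ to $j$ costs at most $\beta\xi(D,j)$.

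In the rent-or-buy problem we pay $M$ times the cost of a common solution, plus the cost of extending it to each client separately. Running $\mathcal A$ on a sample with $p_j=1/M$ gives an $(\alpha+\beta)$-approximation [10].

A *black-box algorithm* knows $n$ and $M$, and may call the three procedures adaptively. It may inspect and combine the elements that they return, but has no other access to the elements of the instance.

**Theorem 12** *For every deterministic black-box algorithm that makes at most $t\ge2$ calls on $n$ clients, there is an instance with $\alpha=7$ and $\beta=3$ on which its approximation ratio is $\Omega(\sqrt n/\log t)$.*

The adversary must satisfy strictness while serving few clients beyond those requested. The next lemma shows that this can be done online. It rests on the sparsity of small subsets of the cube, which Hart and Nisan [14] use in their deterministic lower bound for correlated equilibria.

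**Lemma 13** *Let distinct sets $D_1,\dots,D_t$ arrive one at a time, and let $\lambda=\log_2(2t)$. We can choose $F_i\supseteq D_i$ when $D_i$ arrives, so that $|F_i\setminus D_i|\le16\lambda$ and the following holds. For every set $S$, at most $2\lambda(\lambda+1)$ clients $j\in S$ satisfy $D_i=S\setminus\{j\}$ and $j\notin F_i$ for some $i$.*

*Proof* Let $W_i(S)=\sum_{a\le i}2^{-|S\triangle D_a|}$, and let $W_i(S,j)$ be the sum of the terms with $j\in D_a$. We choose

$$F_i=D_i\cup\{j:W_i(D_i,j)\ge W_i(D_i)/16\}.$$

Suppose that $W_i(S)\ge\frac12$, and draw $a\le i$ with probability proportional to its term in $W_i(S)$. Then $\mathbb E[2^{|S\triangle D_a|}]=i/W_i(S)\le2t$. By Jensen's inequality,

$$\mathbb E|S\triangle D_a|\le\lambda.\tag{4}$$

Taking $S=D_i$ shows that $|F_i\setminus D_i|\le16\lambda$.

Now fix $S$, and consider the pairs $(i,j)$ in the statement. Each has $\frac12\le W_i(S)\le t$, so the pairs fall into at most $\lambda+1$ classes according to $\lfloor\log_2W_i(S)\rfloor$. Let $i_0$ be the first index in a class. The sets $S$ and $D_i$ differ in one element, so their weights differ by a factor of at most $2$. Every pair in the class thus satisfies

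$$W_{i_0}(S,j)\le2W_i(D_i,j)<\frac{W_i(D_i)}8\le\frac{W_i(S)}4<\frac{W_{i_0}(S)}2.$$

Hence $j$ contributes more than $\frac12$ to the expectation in (4) at time $i_0$. So the class has at most $2\lambda$ pairs. □

*Proof of Theorem 12* Let $r=\lceil16\lambda^2\rceil$. We may assume that $r<n$. Let $M=\lceil\sqrt{n/r}\,\rceil$.

We construct a weighted set cover instance in which every singleton is available at cost $1$, and every other set costs at least $r$. The extension procedure returns a singleton or nothing. We let $\xi(D,j)=\frac13$ if $\mathcal A(D\setminus\{j\})$ does not cover $j$, and $\xi(D,j)=0$ otherwise. A call to $\xi$ can then be replaced by a call to $\mathcal A$.

If $|D|\le r$, then $\mathcal A$ returns singletons, which is optimal. On the $i$-th distinct larger query $D_i$, it returns the set $F_i$ from Lemma 13, at cost $r+|F_i|/M$. Buying any of these sets costs at least $1$ per client covered, and renting costs at least $1$ per client. So the algorithm pays at least $n$.

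When the algorithm has stopped, we choose a set $H$ such that, for all $i$,

$$|H|\le\frac{2n}M+r,\qquad|F_i\cap H|\le\frac{2|F_i|}M+r,\qquad\frac{|D_i|}M\le2|D_i\cap H|+r.$$

To see that $H$ exists, include each client independently with probability $1/M$. For each of the three kinds of count $Y$, Markov's inequality applied to $e^{Y}$ or $e^{-Y}$ shows that the condition fails with probability at most $e^{-r/2}$. Moreover, $(2t+1)e^{-r/2}<1$.

We add the set $\mathcal D\setminus H$ to the instance, at cost $r$. On every set $D$ with $|D|>r$ that was not queried, $\mathcal A$ returns this set together with the singletons of $D\cap H$. The optimal rent-or-buy cost is at most $Mr+|H|\le5\sqrt{nr}$. The ratio is therefore at least $\frac15\sqrt{n/r}=\Omega(\sqrt n/\log t)$.

It remains to verify $\alpha$ and $\beta$. The number of clients of $H$ in any available set is at most twice its cost. So for $|D|>r$,

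$$opt(D)\ge\max\{r,\,|D\cap H|/2\}.$$

On such a set that was not queried, $\mathcal A$ pays $r+|D\cap H|\le3\,opt(D)$. On $D_i$, it pays at most

$$2r+|D_i|/M\le3r+2|D_i\cap H|\le7\,opt(D_i).$$

The bound on the extension cost holds by the definition of $\xi$. If $|D|\le r+1$, the shares sum to at most $|D|/3\le\min\{|D|,r\}\le opt(D)$. Otherwise, by Lemma 13, at most $r$ clients with a positive share have $D\setminus\{j\}$ among the queries. All other clients with a positive share lie in $H$. The shares thus sum to at most $(r+|D\cap H|)/3\le opt(D)$. □

*Remark 14* The same bound applies to Boosted Sampling with independent decisions. Let each client be active with probability $1/(2n)$, and let the inflation factor be $2n/M$. Each client is the only active one with probability at least $1/(4n)$. Hence the two-stage cost of any first stage solution lies between $1/(2M)$ and $1/M$ times its rent-or-buy cost.

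## 5 Conclusion

For covering problems with a compact LP formulation, independent sampling can be replaced by a fixed quasi-polynomial list of samples, with arbitrarily small loss in the expected LP value. Neither separation oracles nor strict cost shares give this possibility on their own.

The main open question is whether polynomial time can be achieved for fixed $\varepsilon$. By Theorem 10, independence of constant order will not be enough. It would also be interesting to close the gap between $\log N$ and $\log^3N$. Finally, Theorem 12 concerns black-box access only. It does not rule out derandomizing a particular algorithm, such as the Sample-Augment algorithm for multicommodity rent-or-buy, by using the structure of its subroutine.
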